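# Tight Bounds for Multi-Way Search with Compound Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-way search, a user is shown $k$ categories and truthfully picks any one that contains their target item, or answers *Other*. Finding one of $n$ items takes $\Omega(\log n/\log k)$ such questions. We determine how closely this bound can be approached on an arbitrary catalog when each category may be a conjunction, of unrestricted length, of tags and negated tags. For $4\le k\le n^{1/24}$, the worst-case number of questions on the hardest catalog is
$$\Theta\!\left(\frac{\log n\,\log\log k}{\log k}\right).$$
If the categories in each question must be disjoint on the remaining items, it is $\Theta(\log n/\sqrt{\log k})$. So optimal menus must overlap on some catalogs, although overlap makes the answers ambiguous. Both upper bounds are attained in expected polynomial time. We also obtain tight bounds on the expected number of questions under the hardest prior.

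## 1 Introduction

Online catalogs of movies, books, and restaurants are often browsed through menus. A small screen holds only a few entries, and every menu costs the user an interaction. A designer would therefore like to know how many interactions can be saved by showing $k$ entries instead of one.

Bhamidipati, Kveton, and Muthukrishnan (2013) formalized this as multi-way search. Their algorithm `DoubleGreedy` is within an $O(\log n)$ factor of the best strategy for a given list of categories. This guarantee is relative. It does not say whether larger menus help, although their experiments suggest that they do. The ideal question would cut the remaining items into $k+1$ equal, disjoint parts. The authors observe that such a question is unlikely to exist, and suggest that a good enough one still might. They also note that categories can be combined.

We ask what combining categories can guarantee. We allow every conjunction of tags and negated tags, such as *Drama, based on a novel, not Romance*. With one conjunction per question, a folklore halving argument finds any item in $O(\log n)$ questions. We are not aware of any better bound for arbitrary catalogs and $k$ conjunctions per question. The obstacle is that conjunctions overlap, and the user may pick the least helpful one.

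The paper has three main results.

First, we give an algorithm that is faster than the halving bound by a factor of $\Omega(\log k/\log\log k)$ on every catalog. It is therefore within $O(\log\log k)$ of the optimal strategy, however large $n$ is.

Second, we show that this speedup is the best possible, and that the best speedup with disjoint categories is $\Theta(\sqrt{\log k})$.

Third, we settle the average case. The table gives the optimal number of questions on the hardest catalog and prior, divided by $\log n/\log k$, for $4\le k\le n^{1/24}$. A *tie* occurs when several entries contain the target.

| | Worst case | Expected, adversarial ties | Expected, uniformly random ties |
|---|---|---|---|
| Overlap allowed | $\Theta(\log\log k)$ | $\Theta(\log\log k)$ | $\Theta(1)$ if entries may be repeated |
| Disjoint | $\Theta(\sqrt{\log k})$ | $\Theta(\log\log k)$ | $\Theta(\log\log k)$ |

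We count interactions and do not charge for the length of a conjunction. Section 4.4 bounds the lengths that we use.

## 2 Search with compound categories

A *catalog* consists of a hypothesis space $\mathcal H$ of $n\ge2$ items and categories, or tags, $S_1,\dots,S_m\subseteq\mathcal H$. Any two items are separated by some tag. A *literal* is a tag or its complement. A *compound category* is an intersection of literals. For a set $Z$ of literals, $\operatorname{none}(Z)$ denotes the compound category of items that lie in no literal of $Z$.

### 2.1 The search problem

A *question* is a list $A_1,A_2,\dots$ of at most $k$ compound categories. The answerer has a target $o\in\mathcal H$ and names any $A_i$ that contains it. The answer is *Other* if there is no such category. The *version space* $U$ is initially $\mathcal H$. It becomes $U\cap A_i$ after the answer $A_i$, and $U\setminus\bigcup_iA_i$ after *Other*. The search ends when $U=\{o\}$.

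A question is *disjoint* if the sets $A_i\cap U$ are pairwise disjoint. In particular, a question with one category is disjoint.

The worst-case cost of a strategy is its largest number of questions over all targets, legal answers, and coin tosses. Let $Q(n,k)$ be the optimal worst-case cost, maximized over catalogs with at most $n$ items. Let $Q^{\rm dis}(n,k)$ be the same quantity for strategies that ask only disjoint questions.

We also consider a prior $\pi$ with $\pi(o)>0$ for all $o$. A question has at most $k+1$ answers. By the source coding theorem, every strategy asks at least
$$H(\pi)/\log(k+1)\tag{1}$$
questions in expectation, where $H(\pi)$ is the entropy. Logarithms are base 2. Running times count operations on real numbers at unit cost.

### 2.2 Small menus

The halving argument is as follows. If an item has at least $1/3$ of the mass of $U$, ask for that item, which is a compound category. Otherwise start with the empty conjunction. While it holds more than $2/3$ of the mass, split it by a tag and keep the heavier side. This stops at a fraction in $(1/3,2/3]$, and we ask the resulting category. So $o$ is found in $O(1+\log(1/\pi(o)))$ disjoint questions.

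Together with (1), this proves all our theorems when $k$ is bounded. From now on, $k$ exceeds a sufficiently large absolute constant.

## 3 Algorithm

A natural plan is to find one question whose every answer shrinks the version space by a factor of $k^{\Omega(1)}$. This plan fails. On the catalog of Section 5.2, every question has an answer that leaves almost half of the items. Our algorithm therefore works in phases of several questions.

**Algorithm 1** `CompoundSearch`

> **Inputs:** catalog, prior $\pi$, menu size $k$
>
> Set $U\leftarrow\mathcal H$. While $|U|>1$, run the following phase.
>
> 1. Let $\mu$ be $\pi$ conditioned on $U$. Keep $\mu$ fixed during the phase.
> 2. Start with the single cell $U$. While a tag splits some cell into two parts of $\mu$-mass at least $1/k$ each, split that cell. Ask for the cell of the target, and call it $V$.
> 3. For each tag, call its lighter side within $V$ a *rare* literal, breaking ties arbitrarily. Repeatedly select the rare literal that covers the most uncovered mass of $V$, as long as this *gain* is positive.
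> 4. Ask $\operatorname{none}(\text{all selected literals})$. If it is chosen, stop.
> 5. For $r\ge1$, let $G_r$ be the set of selected literals with gain in $[k^{-r-1},k^{-r})$. Ask $\operatorname{none}(G_r)$ for the nonempty groups in increasing order of $r$, until the answer is *Other*.
> 6. Call this value of $r$ the *rank* of the phase and set $G\leftarrow G_r$. Run a question oracle that achieves $\mu(U)\le k^{-r/4}$.
>
> **Output:** the item in $U$

The oracles see an item $x$ only through its *signature*
$$\sigma(x)=\{\lambda\in G:x\in\lambda\}.$$
If all signatures had about the same size, then random categories $\operatorname{none}(Z)$, with $Z$ of the right density, would cover most of $U$ by small sets. The difficulty is that the size of $\sigma(o)$ is unknown. Our main oracle searches for this size and shrinks $U$ at the same time.

Let $W_i$ be the *class* of items with $2^i\le|\sigma(x)|<2^{i+1}$. Class $i$ is *active* in $U$ if $\mu(U\cap W_i)\ge k^{-r/2}$. The *potential* of $U$ is
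$$\Psi(U)=\sum_{i\text{ active in }U}\mu(U\cap W_i)^{1/\log k}.\tag{2}$$
The exponent puts two kinds of progress on one scale. Removing half of the classes, weighted by their terms, reduces $\Psi$ by a constant factor. So does shrinking all classes by a factor of $k^{\Omega(1)}$.

**Algorithm 2** One question of the overlapping oracle

> **Inputs:** version space $U$ with an active class, literals $G$
>
> 1. Choose $j$ such that the classes $i\le j$ and the classes $i\ge j$ each contribute at least half of $\Psi(U)$.
> 2. Draw $k$ independent sets $Z\subseteq G$. Each literal is left out of each set independently with probability $q=k^{-1/2^{j+2}}$.
> 3. Call $Z$ *good* if $\Psi(U\cap\operatorname{none}(Z))\le0.99\,\Psi(U)$. Keep the categories $\operatorname{none}(Z)$ of the good sets.
> 4. If the items of $U$ in no kept category have potential above $0.99\,\Psi(U)$, return to step 2.
>
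> **Output:** the kept categories

The overlapping oracle asks these questions until no class is active. The other oracles appear in Sections 4.2 and 4.3.

## 4 Analysis

**Theorem 1.** *For $4\le k\le n^{1/24}$,*
$$Q(n,k)=\Theta\!\left(\frac{\log n\,\log\log k}{\log k}\right),\qquad Q^{\rm dis}(n,k)=\Theta\!\left(\frac{\log n}{\sqrt{\log k}}\right).$$

The lower bounds are proved in Section 5. The upper bounds follow by applying the next theorem to the uniform prior.

**Theorem 2.** *Consider any catalog, any prior $\pi$, and any $k\ge4$. Let $I(o)=\log(1/\pi(o))/\log k$. There are strategies that find every target $o$ with*

- *(a) $O(1+I(o)\log\log k)$ questions, for all legal answers and coin tosses;*
- *(b) $O(1+I(o)\sqrt{\log k})$ disjoint questions, for all coin tosses;*
- *(c) $O(1+I(o)\log\log k)$ disjoint questions in expectation;*
- *(d) $O(1+I(o))$ questions in expectation, if a question may repeat a category and the answerer chooses uniformly among the entries that contain $o$.*

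*Each question is computed in expected time polynomial in $n$, $m$, and $k$.*

We first describe the state in which an oracle is called. We then analyze each oracle and sum over the phases.

**Proposition 1.** *Steps 2–5 of Algorithm 1 ask only disjoint questions. If the algorithm stops in step 4, the target is found. Otherwise, these steps ask at most $r+2$ questions, and afterwards*
$$|G|\le k^{r+1},\qquad \sigma(x)\ne\emptyset\ \text{ for all }x\in U,\qquad \mu(U\cap\lambda)\le k^{-r}\ \text{ for all }\lambda\in G.\tag{3}$$

**Proof:** The cells are disjoint, are described by conjunctions, and have mass at least $1/k$. So there are at most $k$ of them. Since $V$ cannot be split, each rare literal covers less than $1/k$ mass in $V$. Hence each selected literal belongs to a group.

An item of $V$ in no selected literal lies in no rare literal. This determines all its tags, so there is at most one such item. This justifies step 4. It also shows that step 5 ends with *Other*.

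The gains sum to at most 1, so $|G_r|\le k^{r+1}$. The answer *Other* leaves only nonempty signatures. Finally, the gains are nonincreasing. When the first literal of $G_r$ was selected, every rare literal covered less than $k^{-r}$ of uncovered mass. The earlier answers in step 5 show that all of $U$ was uncovered at that time. ■

Conditions (3) remain true as $U$ shrinks.

### 4.1 Overlapping oracle

**Proposition 2.** *Under (3), Algorithm 2 makes at most 50 trials in expectation. The overlapping oracle achieves $\mu(U)\le k^{-r/4}$ in $O(r+\log\log k)$ questions.*

**Proof:** We use the following observation twice. Let $U'$ be a random subset of $U$. Suppose that
$$\mathbb E\,\mu(U'\cap W_i)\le k^{-1/10}\mu(U\cap W_i)\tag{4}$$
for a collection of active classes that contributes at least half of $\Psi(U)$. By Jensen's inequality, the expectation of each of their terms in (2) is at most $2^{-1/10}$ times its old value. No other term grows, and no class becomes active. So
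$$\mathbb E\,\Psi(U')\le\tfrac12(1+2^{-1/10})\Psi(U)\le0.97\,\Psi(U).$$
By Markov's inequality,
$$\Pr[\Psi(U')\le0.99\,\Psi(U)]\ge1/50.\tag{5}$$

Fix $x\in U$ in a class at most $j$. Since $|\sigma(x)|<2^{j+1}$,
$$\Pr[x\in\operatorname{none}(Z)]=q^{|\sigma(x)|}\ge k^{-1/2}.$$
Conditioned on this event, an item $y$ lies in $\operatorname{none}(Z)$ with probability $q^{|\sigma(y)\setminus\sigma(x)|}$.

Let $i\ge j$ be active, and draw $y$ from $\mu$ conditioned on $U\cap W_i$. By (3), each literal contains $y$ with probability at most $k^{-r}/k^{-r/2}\le k^{-1/2}$. Hence
$$\mathbb E\,|\sigma(y)\cap\sigma(x)|\le2^{j+1}k^{-1/2}.$$
Except with probability $4k^{-1/2}$, the intersection has size less than $2^{j-1}$. In that case $|\sigma(y)\setminus\sigma(x)|\ge2^{j-1}$. Since $q^{2^{j-1}}=k^{-1/8}$,
$$\mathbb E\big[\mu(U\cap W_i\cap\operatorname{none}(Z))\,\big|\,x\in\operatorname{none}(Z)\big]\le(k^{-1/8}+4k^{-1/2})\,\mu(U\cap W_i).$$
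So under this conditioning, $U'=U\cap\operatorname{none}(Z)$ satisfies (4) for all active $i\ge j$. By (5),
$$\Pr[Z\text{ is good and }x\in\operatorname{none}(Z)]\ge k^{-1/2}/50.$$

It follows that $x$ lies in no kept category with probability at most $e^{-\sqrt k/50}\le k^{-1/10}$. This holds for every $x\in U$ in a class at most $j$. So the set of uncovered items satisfies (4) for all active $i\le j$. By (5), a trial succeeds with probability at least $1/50$.

Every answer to the resulting question multiplies $\Psi$ by at most $0.99$. There are at most $K=1+(r+1)\log k$ classes, so initially $\Psi\le K$. While a class is active, $\Psi\ge2^{-r/2}$. Therefore no class is active after $O(r+\log K)=O(r+\log\log k)$ questions. At that point $\mu(U)\le Kk^{-r/2}\le k^{-r/4}$. ■

### 4.2 Disjoint oracle

The remaining oracles first thin out the signatures. Given $b\ge2$, assign to each $\lambda\in G$ the *height* $\lfloor b\,\xi_\lambda\rfloor$, where the $\xi_\lambda$ are independent exponential variables with mean 1. The *top literals* of $x$ are those of the greatest height in $\sigma(x)$. This height is the *top height* of $x$.

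**Proposition 3.** *With probability at least $3/4$, all heights are below $b\ln(4|G|)$. For each item and each integer $J\ge1$, the probability that the item has more than $J$ top literals is at most $b^{-J}$.*

**Proof:** The first claim is a union bound. For the second, we may assume $|\sigma(x)|>J$. Condition on the $(J+1)$-th largest variable in $\sigma(x)$ and on which $J$ variables exceed it. By memorylessness, the $J$ excesses are independent exponentials. A tie among more than $J$ top literals requires each excess to be below $1/b$. This has probability $(1-e^{-1/b})^J\le b^{-J}$. ■

The category $\operatorname{none}(\text{literals of height at least }t)$ contains $o$ exactly when the top height of $o$ is below $t$. So if the first event of Proposition 3 holds, binary search finds the top height with
$$O(\log b+\log r+\log\log k)\tag{6}$$
single-category questions.

**Proposition 4.** *Under (3), $O(r\sqrt{\log k})$ disjoint questions always suffice to achieve $\mu(U)\le4k^{-r}$.*

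**Proof:** Let $s=\lfloor\sqrt{\log k}\rfloor$, $b=2^s$, and $J=\lceil r\log k/s\rceil$. Then $b^s\le k$ and $J=O(rs)$. Call an item *crowded* if it has more than $J$ top literals.

By Proposition 3 and Markov's inequality, with probability at least $1/2$ all heights are below $b\ln(4|G|)$ and the crowded items of $U$ have mass at most $4k^{-r}$. Redraw the heights until this holds. Find the top height of $o$, which takes $O(rs)$ questions by (6). Let $T$ be the set of literals of that height.

We shrink $T$ in rounds, keeping the invariant that every signature in $U$ meets $T$. A round splits $T$ into $b$ parts of size at most $\lceil|T|/b\rceil$. An item *occupies* the parts that its signature meets. For $u=1,\dots,s$, until a category is chosen, ask the question
$$\big\{\operatorname{none}(T\setminus P):P\text{ is a union of }u\text{ parts}\big\}.$$
It has at most $b^s\le k$ categories.

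Before question $u$, every item of $U$ occupies at least $u$ parts. This follows from the invariant for $u=1$, and from the previous answer *Other* for $u>1$. So an item of $U$ can lie only in the category given by exactly its occupied parts. The question is therefore disjoint.

If a category is chosen, all its $u$ parts are occupied, and we replace $T$ by one of them. If all $s$ answers are *Other*, more than $s$ parts are occupied. We then find an occupied part by binary search, with $s$ single-category questions, and replace $T$ by it.

In both cases, a round in which $o$ occupies $v$ parts uses at most $2v$ questions and reduces $|\sigma(o)\cap T|$ by at least $v-1$. After at most $\rho=\lceil\log_b|G|\rceil=O(rs)$ rounds, $|T|=1$. So the procedure ends within $2J+2\rho$ questions for every target that is not crowded.

Run it for at most that many questions. If it has ended, $U$ lies in one literal and $\mu(U)\le k^{-r}$. If it has not, $U$ contains only crowded items. ■

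### 4.3 Average-case oracles

**Proposition 5.** *Under (3), for every target, $\mu(U)\le k^{-r}$ can be achieved with $O(r+\log\log k)$ disjoint questions in expectation. Under the assumptions of Theorem 2(d), $O(r)$ questions suffice in expectation.*

**Proof:** We repeat the following attempt with fresh randomness. Draw heights with $b=2$, and abandon the attempt if one of them reaches $2\ln(4|G|)$. Find the top height of $o$, and let $T$ be the set of literals of that height.

While $|T|>1$, split $T$ evenly into $k$ parts $P$ and ask the categories $\operatorname{none}(T\setminus P)$. They are disjoint on $U$, because every signature in $U$ meets $T$. If one is chosen, replace $T$ by its part $P$. If the answer is *Other*, abandon the attempt.

The loop asks at most $r+1$ questions. If it finishes, $U$ lies in one literal. It finishes whenever $o$ has exactly one top literal. By Proposition 3, an attempt succeeds with probability at least $1/4$. With (6), this proves the first claim.

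For the second claim, we find the top height faster. Divide the possible heights into $O(r)$ windows of length $\ell=\lfloor\log k\rfloor$. Find the window $\{t,\dots,t+\ell-1\}$ that contains the top height, using $O(r)$ questions. For $0\le i<\ell$, let
$$C_i=\operatorname{none}(\text{literals of height above }t+i).$$
Ask the question that lists each $C_i$ exactly $2^{\ell-1-i}$ times. It has fewer than $k$ entries.

If the top height is $t+i$, the target lies in exactly $C_i,\dots,C_{\ell-1}$. So $C_i$ is chosen with probability above $1/2$. After an answer $C_{i'}$, ask $\operatorname{none}(\text{literals of height }t+i')$. The answer *Other* confirms that the top height is $t+i'$. Otherwise we abandon the attempt. An attempt now costs $O(r)$ questions and succeeds with probability at least $1/8$. ■

### 4.4 Summing over the phases

**Proof of Theorem 2:** Use Proposition 2 for (a), Proposition 4 for (b), and Proposition 5 for (c) and (d). In each case, a phase of rank $r$ multiplies $\pi(U)$ by at most $k^{-r/4}$. The target never leaves $U$. So in every execution, the ranks satisfy
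$$\sum_i r_i\le4I(o).$$

Let $\phi$ be $\log\log k$, $\sqrt{\log k}$, $\log\log k$, and $1$ in the four cases. A phase of rank $r$ asks $O(\phi r)$ questions. In (c) and (d), this holds in expectation given the history up to step 6. A final phase that stops in step 4 asks two questions. Summing gives $O(1+\phi I(o))$.

Each computation is either a polynomial-time procedure or a repetition of one that succeeds with constant probability. ■

**Items with few tags.** Suppose that each item has at most $d\ge4$ tags. Then at most $2d$ tags cover half of the mass of $V$, so at most $2d$ rare literals are complements. Signatures thus have size at most $3d$, and there are $O(\log d)$ classes. So $\log\log k$ in Theorem 2(a) can be replaced by $\log\log\min\{k,d\}$.

**Length of the conjunctions.** Let $\mathsf{OPT}_1$ be the optimal worst-case cost when each question is a single tag. Follow this optimal strategy, always taking the side that is not rare. The rare literals along the way cover all but at most one item of $V$. So $\mathsf{OPT}_1+1$ rare literals cover everything that rare literals can cover.

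Under the uniform prior, step 3 therefore selects $O(\mathsf{OPT}_1\log n)$ literals, by the greedy set cover bound (Johnson 1974). A cell in step 2 needs fewer than $k$ literals. Hence all conjunctions in Algorithm 1 have length $O(k+\mathsf{OPT}_1\log n)$. Some dependence on $\mathsf{OPT}_1$ is necessary, since $t$ questions with conjunctions of length $w$ can be simulated by $tkw$ single-tag questions.

## 5 Lower bounds

**Theorem 3.** *Let $4\le k\le n^{1/24}$.*

- *(a) There are a catalog of at most $n$ items and a legal answering rule for which every strategy, even a randomized one, asks $\Omega(\log n\log\log k/\log k)$ questions in expectation under the uniform prior.*
- *(b) There is a catalog of at most $n$ items on which every disjoint strategy asks $\Omega(\log n/\sqrt{\log k})$ questions in the worst case.*

This completes Theorem 1. Disjoint questions have no ties, so Theorems 2 and 3 and bound (1) also give every entry of the table in Section 1.

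We build a family of $k^{O(1)}$ sets that delays the questioner, and then chain $\Theta(\log n/\log k)$ copies of it. A conjunction can refer to many copies at once. We define the tags so that this does not help.

### 5.1 The catalog

Let $M=k^3$ and $h=\lfloor\log n/(24\log k)\rfloor\ge1$. Let $\mathcal F$ be a family of nonempty proper subsets of $[M]=\{1,\dots,M\}$ with $2\le|\mathcal F|\le k^8$. The items are the sequences
$$(x_1,\dots,x_{2h+1})\in\mathcal F^{2h+1}.$$
There are at most $k^{24h}\le n$ of them.

For $a\in[M]^{2h+1}$, the *$a$-depth* of an item is the largest $p\ge0$ such that $a_1\in x_1,\dots,a_p\in x_p$. The tag $S_a$ consists of the items of odd $a$-depth.

These tags separate all items. Suppose that two items first differ in coordinate $p$, with some $e\in x_p\setminus x'_p$. Choose $a_i\in x_i$ for $i<p$, set $a_p=e$, and choose $a_{p+1}\notin x_{p+1}$ if that coordinate exists. The two depths are $p$ and $p-1$.

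A *block* is the set of items with a given prefix of length $p\in\{0,2,\dots,2h\}$. Every block has at least two items. If $p<2h$, we write $B(x,y)$ for the subblock of $B$ whose next two coordinates are $x$ and $y$.

**Proposition 6.** *Fix a block $B$ with $p<2h$. Each compound category $A$ can be assigned one of two types.*

- *Narrow: there is an element $e_A$ such that $A\cap B(x,y)=\emptyset$ whenever $e_A\notin x$.*
- *Wide: there is a set $Z_A\subseteq[M]$ such that $A\supseteq B(x,y)$ whenever $x$ misses $Z_A$. Moreover, for each $x$ that meets $Z_A$, there is an element $e_A(x)$ such that $A\cap B(x,y)=\emptyset$ whenever $e_A(x)\notin y$.*

**Proof:** A literal prescribes the parity of the $a$-depth for some $a$. If $a$ fails to match the prefix of $B$, the literal is constant on $B$. If such a literal of $A$ is false on $B$, then $A$ is narrow with any $e_A$. We ignore those that are true.

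For every other literal, the depth on $B(x,y)$ is $p$ if $a_{p+1}\notin x$. It is $p+1$ if $a_{p+1}\in x$ and $a_{p+2}\notin y$. Recall that $p$ is even.

If one of these literals prescribes odd depth, then $A$ is narrow with $e_A=a_{p+1}$. Otherwise all prescribe even depth, and we let $Z_A$ be the set of their elements $a_{p+1}$. For $x$ that meets $Z_A$, take a literal with $a_{p+1}\in x$ and set $e_A(x)=a_{p+2}$. ■

Both of our families come from one list of words. Let $g=\lceil2\ln k\rceil$, and let $L$ be the largest integer with $g^{2L}\le k$. Then $L=\Theta(\log k/\log\log k)$ and $L\le g$. Let $d_j=g^{2j}$ for $1\le j\le L$. For a word $w$ and a set $X$ of positions, $w(X)$ denotes the set of letters in these positions.

**Proposition 7.** *There is a list of $k^7$ words in $[M]^k$ with the following properties.*

1. *For all $Z\subseteq[M]$ and integers $0\le u,d\le k$, the fraction of words with at most $u$ of their first $d$ letters in $Z$ is within $k^{-2}$ of $\Pr[\operatorname{Bin}(d,|Z|/M)\le u]$.*
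2. *The sets $w([d_j])$, over all words $w$ in the list and all $j\le L$, are distinct.*

**Proof:** Choose all letters independently and uniformly. By Hoeffding's inequality, each of the $2^M(k+1)^2$ conditions in the first property fails with probability at most $2e^{-2M}$.

Now take two of the sets in the second property. One of them contains the letters of at least $g^2$ positions that are independent of the other set. So the two are equal with probability at most $(k/M)^{g^2}$. There are at most $k^{16}$ pairs, and the total failure probability is below 1. ■

By the first property,
$$\text{any fixed set of at most }k\text{ elements is met by at most a }2/k\text{ fraction of the words.}\tag{7}$$

### 5.2 Arbitrary questions

Let $\mathcal F$ consist of the sets $w([d_j])$. A uniformly random member of $\mathcal F$ corresponds to a uniformly random word and an independent uniformly random *scale* $j\in[L]$.

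Fix a block with $p<2h$ and a question. Let $A^*$ be a wide category with the smallest $|Z_A|$, if there is a wide category. We classify the pairs $(x,y)\in\mathcal F^2$ as follows.

- A pair is *positive* if $A^*$ exists and $x$ misses $Z_{A^*}$.
- A pair is *negative* if $e_A\notin x$ for all narrow $A$, and for all wide $A$, the set $x$ meets $Z_A$ and $e_A(x)\notin y$.
- Any other pair is *exceptional*.

By Proposition 6, the answer $A^*$ is legal for all of $B(x,y)$ when the pair is positive. The answer *Other* is legal for all of $B(x,y)$ when the pair is negative.

**Proposition 8.** *At most a $3/L$ fraction of the pairs is exceptional.*

**Proof:** Choose $(x,y)$ uniformly. By (7), $x$ contains some $e_A$ with probability at most $2/k$. Given $x$, the set $y$ contains some $e_A(x)$ with probability at most $2/k$. This proves the claim if no category is wide.

Otherwise let $z=|Z_{A^*}|/M$, and condition on the scale $j$ of $x$.

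If $d_jz\le1/g$, then $x$ meets $Z_{A^*}$ with probability at most $1/g+k^{-2}$.

If $d_jz\ge g$, then $x$ misses some $Z_A$ with probability at most $k(e^{-g}+k^{-2})\le2/k$. Here we use that every $Z_A$ has density at least $z$.

At most one scale falls in neither case, because $d_{j+1}=g^2d_j$. So the pair is exceptional with probability at most $1/L+1/g+6/k\le3/L$. ■

Taking $B=\mathcal H$ shows that every question has an answer that leaves a $1/2-o(1)$ fraction of the items as $k\to\infty$. Thus, on this catalog, no question is much better in its worst case than an even binary split.

**Proof of Theorem 3(a):** Let $t=\lfloor\log L\rfloor-3=\Omega(\log\log k)$. The answerer plays $h$ stages, starting from the block $\mathcal H$.

In a stage with block $B$, let $x,y$ be the next two coordinates of the target. The answer is $A^*$ if $(x,y)$ is positive and *Other* if it is negative. The stage ends after $t$ answers, or when a question arrives for which $(x,y)$ is exceptional. Such a question is passed unanswered to the next stage. The next stage uses the block $B(x,y)$. After the last stage, the answerer picks the first applicable category, or *Other* if there is none.

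Fix the questioner's coin tosses. All targets in $B(x,y)$ produce the same history through the end of the stage. So the search cannot end during a stage, and the history at the start of each stage is determined by its block. Given this block, $(x,y)$ is uniform on $\mathcal F^2$.

Within a stage, each question receives one of two answers. So the questions that can arise in the stage belong to a set of fewer than $2^t$ questions determined by $B$. By Proposition 8, $(x,y)$ is exceptional for one of them with probability at most $2^t\cdot3/L\le3/8$. Otherwise the stage has $t$ answers. The expected number of questions is therefore at least $5ht/8$. ■

### 5.3 Disjoint questions

Let $R$ be the largest integer with $48^{2R(R+1)}\le k$, so that $R=\Theta(\sqrt{\log k})$. Let $b=48^{2R}$ and
$$\mathcal F=\{w(X):\ w\text{ is in the list},\ X\subseteq[b],\ 1\le|X|\le R+1\}.$$
Then $|\mathcal F|\le k^7b^{R+1}\le k^8$. By Proposition 7 with $d=1$,
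$$\text{any set of at most }k^2\text{ elements is missed by some member of }\mathcal F.\tag{8}$$
In particular, $|\mathcal F|\ge2$.

The idea is that a candidate set lies in at most one category of a disjoint question. Adding one element then moves it to *Other*. To keep doing this for $R$ questions, we need sets of about $R$ out of $2^{O(R)}$ positions. There are $2^{O(R^2)}$ such sets, which explains the square root.

**Proposition 9.** *Suppose that the version space contains a block $B$ with $p<2h$. The answerer can respond to the next $R$ disjoint questions so that the version space still contains some block $B(x,y)$.*

**Proof:** The answerer maintains a set $D\subseteq[M]$ and a family $\mathcal Z$ of subsets of $[M]$, both initially empty. A set $x\in\mathcal F$ is *alive* if it misses $D$ and meets every member of $\mathcal Z$.

On each question, the answerer first adds the elements $e_A$ of the narrow categories to $D$. The answerer then either chooses a wide category $A$ and adds the elements of $Z_A$ to $D$, or answers *Other* and puts all sets $Z_A$ in $\mathcal Z$.

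Let $x$ be alive after at most $R$ answers. By (8), some $y\in\mathcal F$ avoids the at most $Rk$ elements $e_A(x)$ from the questions answered *Other*. By Proposition 6, $B(x,y)$ lies in the version space. So it suffices to keep one set alive. It also follows that
$$\text{an alive set misses }Z_A\text{ for at most one wide category }A\text{ of the next question.}\tag{9}$$
Otherwise two categories would both contain $B(x,y)$, and the question would not be disjoint.

Let $N_t=48^{2R-t}$. We maintain the following invariant after $t$ answers.

> All but a $4t/k$ fraction of the words are *retained*. Each retained word $w$ has $N_t$ pairwise disjoint nonempty sets $X\subseteq[b]$, each of size at most $t+1$, such that $w(X)$ is alive.

For $t=0$, take all words and the $b$ singletons. Now let $t<R$ and $N=N_t$. Since $N\ge48^R=2^{\Omega(\sqrt{\log k})}$, the probabilities of order $e^{-\Omega(N)}$ below are at most $k^{-2}$.

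After adding the elements $e_A$ to $D$, discard the words that contain one of them. By (7), this loses at most a $2/k$ fraction. For each wide $A$, let $Z'_A=Z_A\setminus D$. An alive set meets $Z_A$ exactly when it meets $Z'_A$.

*Case 1: some wide $A$ has $b|Z'_A|/M\le N/8$.* The answerer chooses $A$. By the Chernoff bound and Proposition 7, all but a $2k^{-2}$ fraction of the words have fewer than $N/2$ of their first $b$ letters in $Z'_A$. Discard the other words. The $N$ position sets of a retained word are disjoint, so at least $N/2$ of them remain alive.

*Case 2: every wide $A$ has $b|Z'_A|/M>N/8$.* The answer is *Other*. By the Chernoff bound, Proposition 7, and a union bound, all but a $2/k$ fraction of the words have more than $N/16$ of their first $b$ letters in every $Z'_A$. Discard the other words.

Take a retained word $w$ and $N/16$ of its position sets $X_i$. If $w(X_i)$ meets every $Z'_A$, let $X'_i=X_i$. Otherwise, by (9), it misses exactly one $Z'_A$. Choose a position $p_i\in[b]$ whose letter lies in this $Z'_A$, and let $X'_i=X_i\cup\{p_i\}$. Each $p_i$ has more than $N/16$ candidates, so we can choose them to be distinct.

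Each $w(X'_i)$ belongs to $\mathcal F$, misses $D$, and meets all old and new members of $\mathcal Z$. So it is alive after the answer.

Two sets $X'_i$ and $X'_j$ intersect only if $p_i\in X_j$ or $p_j\in X_i$. Each $p_i$ lies in at most one $X_j$. Hence every subgraph of their intersection graph has at most as many edges as vertices. Every subgraph thus has a vertex of degree at most 2, and the graph is 3-colorable. Its largest color class gives at least $N/48=N_{t+1}$ disjoint sets.

Both cases preserve the invariant. Since $4R/k<1$, some set is alive after $R$ answers. ■

**Proof of Theorem 3(b):** Apply Proposition 9 $h$ times, starting from $\mathcal H$. After $hR=\Omega(\log n/\sqrt{\log k})$ questions, the version space still contains a block. All answers were legal for every item of this block, and the block has at least two items. ■

## 6 Related work

The closest work is that of Bhamidipati, Kveton, and Muthukrishnan (2013), whose interaction model we use. Their algorithm takes an explicit list of categories. Listing all conjunctions may take exponential time, and their guarantee would still be at least of order $\log^2n/\log k$ questions. Kveton and Berkovsky (2015) study minimal interaction search in recommender systems.

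For $k=1$ and an explicit list, the problem is generalized binary search (Dasgupta 2005). Its worst-case version has no $o(\log n)$-approximation unless P = NP (Laber and Nogueira 2004). Our $O(\log\log k)$ ratio avoids this barrier because we may form new categories.

Dagan et al. (2017) ask which simple families of binary questions come close to the entropy bound. They design the family, while we must build it from given tags and cope with ambiguous answers. Lu et al. (2022) give tight bounds for multiway search in partial orders. Maass and Turán (1992) study learning with partial hypotheses and adversarial counterexamples, which corresponds to unbounded menus of single literals. They derive logarithmic lower bounds from chains of concepts. The scales in Section 5.2 act as an approximate chain.

Step 6 of Algorithm 1 is related to single element recovery with OR queries (Assadi, Chakrabarty, and Khanna 2020). There the answers to all queries in a round are returned, while we see only one applicable entry.

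Several of our tools are borrowed. Binary search over sampling rates goes back to Stockmeyer (1983) and Willard (1986), and isolation by sampling to Valiant and Vazirani (1986). The first part of Proposition 5 is a direct use of these ideas. Weighting candidates by their disagreement with past answers is standard in search with errors (Rivest et al. 1980) and motivates potential (2). The parity tags of Section 5.1 are modeled on the ODD-MAX-BIT function (Beigel 1994). In a different oracle model, Chakraborty et al. (2023) also study whether receiving a witness helps to estimate a scale.

## 7 Conclusions

When tags and their negations can be conjoined, and $4\le k\le n^{1/24}$, a menu with $k$ entries is worth $\Theta(\log k/\log\log k)$ binary questions on the hardest catalog, amortized over a worst-case search. A disjoint menu is worth $\Theta(\sqrt{\log k})$. The speedup is available on every catalog, even though a single good partition need not exist.

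Our results are asymptotic, and we have not optimized the constants or run experiments. The $\sqrt{\log k}$ penalty for disjoint menus applies to the worst case only, as Theorem 2(c) shows. We leave open the optimal number of questions when conjunctions must be short, and when $k>n^{1/24}$.

## References

Assadi, S.; Chakrabarty, D.; and Khanna, S. 2020. Graph connectivity and single element recovery via linear and OR queries. arXiv:2007.06098.

Beigel, R. 1994. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4:339–349.

Bhamidipati, S.; Kveton, B.; and Muthukrishnan, S. 2013. Minimal interaction search: Multi-way search with item categories. In *AAAI Workshop on Intelligent Techniques for Web Personalization and Recommendation*.

Chakraborty, D.; Chakraborty, S.; Kumar, G.; and Meel, K. S. 2023. Approximate model counting: Is SAT oracle more powerful than NP oracle? arXiv:2306.10281.

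Dagan, Y.; Filmus, Y.; Gabizon, A.; and Moran, S. 2017. Twenty (simple) questions. In *ACM Symposium on Theory of Computing*. arXiv:1611.01655.

Dasgupta, S. 2005. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems 17*, 337–344.

Johnson, D. 1974. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences* 9(3):256–278.

Kveton, B., and Berkovsky, S. 2015. Minimal interaction search in recommender systems. In *International Conference on Intelligent User Interfaces*.

Laber, E. S., and Nogueira, L. T. 2004. On the hardness of the minimum height decision tree problem. *Discrete Applied Mathematics* 144:209–212.

Lu, S.; Martens, W.; Niewerth, M.; and Tao, Y. 2022. Optimal algorithms for multiway search on partial orders. In *ACM Symposium on Principles of Database Systems*.

Maass, W., and Turán, G. 1992. Lower bound methods and separation results for on-line learning models. *Machine Learning* 9:107–145.

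Rivest, R. L.; Meyer, A. R.; Kleitman, D. J.; Winklmann, K.; and Spencer, J. 1980. Coping with errors in binary search procedures. *Journal of Computer and System Sciences* 20(3):396–404.

Stockmeyer, L. 1983. The complexity of approximate counting. In *ACM Symposium on Theory of Computing*, 118–126.

Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47:85–93.

Willard, D. E. 1986. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM Journal on Computing* 15(2):468–477.
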